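# Non-preemptive Scheduling with Arbitrary Tests on Many Identical Machines: The Optimal Deterministic Ratio under Sequential Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with testing, a job either runs for a known upper bound or is tested, at a known cost, and then runs for its true length. We study non-preemptive makespan minimization on $m$ identical machines. All upper bounds and testing times are known in advance, jobs are assigned one at a time, and each test result is available before the next assignment. We prove that the optimal deterministic competitive ratio in this model tends to $1+2/\sqrt3\approx2.1547$ as $m\to\infty$. The upper bound holds for arbitrary testing times and is attained in polynomial time. The lower bound already holds for uniform tests. The best published bounds on the limit were $2$ and $2.8019$.

## 1 Introduction

Graham's List Scheduling [9] distributes jobs over $m$ identical machines with a makespan of at most $2-\frac1m$ times the optimum, without knowing the length of a job before placing it. Scheduling with testing adds a second difficulty: the scheduler must decide whether that length is worth finding out.

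Each of $n$ jobs has a testing time $t_j\ge0$, an upper bound $u_j$, and a hidden processing time $p_j\in[0,u_j]$. An untested job occupies one machine for time $u_j$, and a tested job occupies one machine for time $t_j+p_j$. All values $t_j$ and $u_j$ are given at the start. An algorithm is compared with the optimal makespan $\mathrm{OPT}$ of a scheduler that also knows all $p_j$.

We work with *sequential assignment*. In each step, the algorithm irrevocably chooses a job, a machine and whether to test. If it tests, it learns $p_j$ before the next step. Albers and Eckl [2], who introduced the problem, likewise treat it as a problem of assigning jobs to machines. One could require in addition that a decision use only tests completed by the time the job starts. Our lower bound also applies to this real-time variant, but we do not claim the upper bound for it.

Placing a job of unknown length costs a factor of $2$ on many machines, and a wrong testing decision costs a factor of $\varphi\approx1.618$. The main question left open in [2] is how these two losses combine. We answer it for $m\to\infty$.

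### 1.1 Related Work

Dürr et al. [5] introduced adversarial scheduling with testing for one machine and uniform tests $t_j=1$. They showed that $\varphi$ is the optimal deterministic ratio for the makespan. Albers and Eckl [1] extended this to general tests.

For identical machines and $m\to\infty$, Albers and Eckl [2] obtained the ratios $3.1016$ for general tests and $3$ for uniform tests. Gong and Lin [8] improved them to $2.9513$ and $2.8081$, and Gong et al. [7] to $2.8019$ and $2.5276$; see also the overview in [6]. The lower bound $2-\frac1m$ of [2] was raised to $2-\frac1{2m}$ by Krekelberg et al. [12]. If a job may be interrupted after its test, the optimal ratio tends to $2$ [2].

Jobs that arrive one by one are studied in [2,6]. For completion-time objectives and obligatory tests, see [3,4,14,15].

### 1.2 Contribution

Throughout, let
$$\gamma=\tfrac2{\sqrt3}\approx1.15470,\qquad c=1+\gamma,\qquad \delta=\gamma-1 .$$
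We prove a lower bound of $c\,(1-\frac1m)$ for $m\ge3$, and an upper bound of $c+O(m^{-1/3})$ for arbitrary tests.

**Table 1.** Deterministic non-preemptive ratios under sequential assignment, for $m\to\infty$

| Setting | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| General tests | $2$ | $2.8019$ | $1+2/\sqrt3$, tight |
| Uniform tests | $2$ | $2.5276$ | $1+2/\sqrt3$, tight |

In the limit, general tests are therefore no harder than uniform ones, and forbidding preemption strictly increases the optimal ratio.

The upper bound is our main result. It rests on two observations. First, if a job's upper bound exceeds the current estimate of $\mathrm{OPT}$, then a wasted test raises that estimate. Such tests waste almost nothing in total. Second, all other jobs can be *parked*, that is, given a tentative untested position. If all of them can be parked, we are done. Otherwise, the failed attempt certifies enough volume to pay for all later mistakes.

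We use several known ideas. The analysis builds on Graham's volume argument [9] and on his $4/3$ bound for sorted lists [10], which enters through $\gamma^2=4/3$. Rounding and working with a target makespan follow the approach of [11]. Giving each machine jobs of a single class is borrowed from Harmonic bin packing [13]. The lower bound ends with a large job on a flat schedule, as in [2,12], and punishes both testing decisions, as in [5].

Section 2 contains the lower bound and Section 3 the algorithm. Three propositions are proved in the appendix.

### 1.3 Preliminary Definitions

Let $\rho_j=\min(t_j+p_j,u_j)$ be the optimal running time of job $j$. We call $u_j$ its *size* and $(t_j,u_j)$ its *type*, and set $\sigma_j=t_j/u_j$. We write $x^+=\max(x,0)$ and omit job indices when they are clear.

We discard jobs with $u_j=0$ and replace $t_j$ by $\min(t_j,u_j)$. This preserves $\rho_j$, and our algorithm never tests a job with $t_j=u_j$.

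A test is *useful* if $t_j+p_j\le u_j$, and *wasted* otherwise. Our algorithm books the full time $t_j+u_j$ for a wasted test, which can only overestimate its loads. The *known volume* of a job is $b_j=\rho_j$ if it has been tested, and $b_j=t_j$ otherwise. Thus $\sum_j b_j\le m\cdot\mathrm{OPT}$ at all times.

The *value* of an assigned job is $c\,b_j$ minus its booked time:

| Outcome | Booked time | Known volume | Value |
|---|---|---|---|
| useful test | $\rho$ | $\rho\ge t$ | $\gamma\rho$ |
| wasted test | $t+u$ | $u$ | $\gamma u-t$ |
| untested | $u$ | $t$ | $ct-u$ |

If the total value is at least $mv$, then the average load is at most $c\cdot\mathrm{OPT}-v$, so a job of size $v$ still fits on some machine.

## 2 Lower Bound

**Theorem 1.** *For $m\ge3$, no deterministic non-preemptive algorithm has a competitive ratio below $c\,(1-\frac1m)$, even if all testing times equal $1$.*

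*Proof.* Take $2m+1$ jobs with $t=1$ and $u=2\sqrt3$. Let $d=\frac1{m-1}$ and $x_i=1+(i-1)d$. Machine $i$ has two *slots*, of lengths $x_i$ and $x_{m+1-i}=3-x_i$.

Suppose the algorithm puts a job on a machine of load less than $3$. If the job is tested, the adversary makes $1+p_j$ equal to the next slot of that machine. If it is untested, the adversary sets $p_j=0$, and the load rises above $3$. Each machine takes at most two jobs in this way. Hence there is a first job $f$ that is put on a machine of load at least $3$. All later jobs get $p_j=0$.

The $2m$ jobs other than $f$ fit into distinct slots when run optimally. The slots can be packed on $m-1$ machines with makespan $D=3+3d=\frac{3m}{m-1}$: use $\{x_1,x_2,x_3\}$ twice, and $\{x_i,x_{m+4-i}\}$ for $i=4,\dots,m$. Therefore $\mathrm{OPT}\le\max(D,\rho_f)$.

If $f$ is untested, set $p_f=0$. The makespan is at least $3+u=3c$, while $\mathrm{OPT}\le D$. If $f$ is tested, set $p_f=u$. The makespan is at least $4+u=cu$, while $\mathrm{OPT}\le\max(D,u)$. In both cases the ratio is at least $c\,(1-\frac1m)$. ∎

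## 3 The Explore–Park–Finish Algorithm

**Theorem 2.** *Under sequential assignment, there is a deterministic polynomial-time algorithm with competitive ratio $c+O(m^{-1/3})$ for non-preemptive makespan minimization on $m$ identical machines with arbitrary testing times.*

All constants in the $O$-notation are absolute. We assume $m\ge27$, since the Greedy algorithm of [2] covers smaller $m$. We also assume that some $t_j$ is positive, since otherwise List Scheduling with all jobs tested is $2$-competitive.

Let $\varepsilon=1/\lceil m^{1/3}\rceil$. We round all positive $t_j$ and $u_j$ up to powers of $1+\varepsilon$ and simulate the rounded instance. This increases $\mathrm{OPT}$ by a factor of at most $1+\varepsilon$. The algorithm has three phases.

### 3.1 Phase 1: Exploring

We maintain an estimate $\Lambda$. Initially $\Lambda=\max(t_{(1)},2t_{(m+1)})$, where $t_{(k)}$ is the $k$-th largest testing time, or $0$ if $k>n$. After each test we set $\Lambda\leftarrow\max(\Lambda,\rho_j)$.

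Let $J$ be the current set of unassigned jobs with $u_j>\Lambda$. While $J\ne\emptyset$, let $j\in J$ have the largest testing time, let $r$ be the minimum load, and perform the first applicable step.

1. If $r+t_j\le\gamma\Lambda$, test $j$ on the first machine whose load $h$ satisfies $h+t_j\le\gamma\Lambda$.
2. If $t_j>\Lambda/3$ or $r>\Lambda$, set $\Lambda\leftarrow(1+\varepsilon)\Lambda$.
3. If some $k\in J$ satisfies $r+t_k\le\gamma u_k$, test $k$ on a least loaded machine.
4. Otherwise, go directly to Phase 3.

**Proposition 1.** *At the end of Phase 1:*

*(a) All loads are at most $c\Lambda$. Their sum exceeds the known volume of the assigned jobs by $O(\Lambda/\varepsilon)$.*

*(b) $\Lambda\le(1+O(\varepsilon))\,\mathrm{OPT}$.*

*(c) With at most one exception, every positive load is at least $\min(t_j,u_j/2)$ for every unassigned job $j$.*

From now on we scale time so that $\Lambda=1$. The load of a machine after Phase 1 is its *base*. We count the whole base as known volume, so a base $r$ has value $\gamma r$. By (a), this overestimates the total known volume by $O(1/\varepsilon)$.

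### 3.2 Phase 2: Parking

This phase runs if Phase 1 ends with $J=\emptyset$, so all unassigned jobs have $u\le1$. A job is *big* if $u>c/3\approx0.71823$, and *small* otherwise. We form three groups.

- A job is *critical* if $\sigma<0.47$ and $t+2u>c$. For such a job let $g=\gamma u-t$.
- A non-critical job is *easy* if $\sigma\le0.15$. It is also easy if it is big, has $\sigma<0.47$, and satisfies $t\le0.229$ or $u\ge0.85$.
- All other jobs are *ordinary*.

A critical job has $u>c/2.47>1/\gamma$ and $t>\delta$. Hence
$$1-t<g<u. \tag{1}$$

The jobs with $\sigma\le0.15$ form one *class*. Among the rest, jobs with $u\le0.6$ are divided into classes by their value of $\sigma$, and jobs with $u>0.6$ by their type. There are $O(\varepsilon^{-2})$ classes, and each lies within one group.

Each machine takes jobs from one class, using one of two policies. Here $h$ is its current load. Parking a job is only bookkeeping and does not assign it.

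- **Test.** Test the next job of the class as long as $h+t+u\le c$. For a critical class, use the stricter condition $h+t\le1.12$. Then park one further job if $h+u\le c$.
- **Park.** Park jobs of the class as long as $h$ plus the total parked size stays at most $c$.

Easy and critical classes use Test. Ordinary classes use the following policies.

| Ordinary class | Policy |
|---|---|
| $\sigma\ge0.47$ | Park |
| small, $\sigma<0.31$ | Test |
| small, $0.31\le\sigma<0.47$ | Test and Park on alternate machines of the class |
| big, $\sigma<0.47$ | Test, but after every second *poor* machine of the class, its next machine uses Park |

A machine that uses Test is *poor* if it ends with no parked job and with total value less than $1$.

We treat the machines one by one, starting with those of positive base. A job *remains* if it is neither assigned nor parked. Let $y$ be the number of machines of base $0$ that come after the current machine. We perform the first applicable step.

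1. If easy jobs remain, give the machine an easy class.
2. If more than $2y$ critical jobs remain, give it the remaining critical class with the largest $g$.
3. If ordinary jobs remain, give it an ordinary class.
4. Otherwise, park the remaining critical jobs on those $y$ machines, at most two on each. Run all parked jobs untested and terminate.

Step 4 gives a makespan of at most $c$. Suppose instead that all machines have been treated. We call a machine easy, critical or ordinary after its class, and we call the remaining jobs *leftover*.

A job is *borderline* if $0.615<\sigma<0.715$. Consider each machine of base $0$ with two parked big jobs that have $\sigma\ge0.47$. If these jobs are borderline, we declare the machine *reserved*. Otherwise we assign one of them to this machine, tested if $\sigma\le0.615$ and untested if $\sigma\ge0.715$. Let $z$ be the number of reserved machines.

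### 3.3 Phase 3: Finishing

Let $P$ be the set of all unassigned jobs, including the parked ones. Their parking positions are used only in the analysis from here on. If Phase 2 was skipped, no machine is reserved.

Jobs with $\sigma\le0.615$ are *marked* for testing, and jobs with $\sigma\ge0.715$ are unmarked. We pad each borderline type with dummy copies, having $p=u$, until its number of jobs is divisible by six. We then split it into *blocks* of three pairs, and mark the first two pairs of each block. The dummy jobs have total size $O(\varepsilon^{-2})$.

We list the jobs by non-increasing size, keeping blocks and pairs consecutive. To *place* an unmarked job means to assign it untested. A marked job that is placed *waits* on its machine. We maintain a cap $K$, initially $c$. While the list is not empty, we perform the first applicable step.

1. If a job $j$ waits on a machine whose load, plus the total size waiting there, plus $t_j$, is at most $K$, test $j$ on that machine.
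2. If the next two jobs form a big borderline pair and some reserved machine is still unused, place both on it.
3. If some machine has no waiting job and its load plus the size of the next job is at most $K$, place the job there. Choose an unused reserved machine only if no other machine qualifies.
4. Otherwise the algorithm is *stuck*. Raise $K$ until one of the other steps applies.

Finally, all waiting jobs run untested on their machines. Load plus waiting size never exceeds $K$, so the makespan is at most the final cap.

### 3.4 Analysis

We give each job of $P$ a *credit*, which estimates what it contributes to the total value. Let
$$\psi_j=\begin{cases}1.09\,t_j&\text{if }\sigma_j<0.47,\\ 0.465\,u_j&\text{if }\sigma_j\ge0.47.\end{cases}$$
For a level $w\in[c/3,1]$, define
$$\chi_j(w)=\begin{cases}0.465\min(u_j,w)&\text{if $j$ is borderline,}\\ \psi_j-(u_j-w)^+&\text{otherwise,}\end{cases}
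\qquad
\chi^*_j(w)=\begin{cases}c\,t_j&\text{if }w>\max(u_j,c/3),\\ \chi_j(w)&\text{otherwise.}\end{cases}$$
Note that $\chi_j\le\psi_j\le1.09\,t_j$ and $\chi_j\le\chi_j^*$.

Let $C_i$ be the total value on machine $i$ at the start of Phase 3, including its base. Summing over the jobs of $P$ that were parked on $i$, define
$$S_i=C_i+\sum\psi_j,\qquad F_i(w)=C_i+\sum\chi_j^*(w).$$
For a reserved machine we add $0.07w$ to $F_i(w)$.

If a machine has at most one parked job, then $S_i\ge1$ implies $F_i(w)\ge w$ for all $w$. This holds even with $\chi$ in place of $\chi^*$.

**Proposition 2.** *Suppose Phase 2 treats all machines. After removing $O(\varepsilon^{-2})$ exceptional machines, the following holds for every $w\in[c/3,1]$.*

*(a) Every easy machine has $S_i\ge1$. So does every critical machine that has a positive base or no wasted test in Phase 2.*

*(b) The average of $F_i(w)$ over the ordinary machines is at least $w$.*

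*(c) A critical machine of base $0$ that took $k$ jobs, tested or parked, has*
$$F_i(w)\ge w+(k-2)(w-g)^+ .$$
*If $k=1$, the job it took had a wasted test.*

*All machines, including the exceptional ones, have $F_i(w)\ge-1$, also with $\chi$ in place of $\chi^*$. All critical machines of base $0$ have $1\le k\le8$.*

For large caps we need a second estimate. Let $a=1.632$. Let $B_i$ be $a$ times the known volume assigned to machine $i$, minus its load, both taken at the start of Phase 3. Set
$$\lambda_j=\bigl(u_j-c/3-(a-1)t_j\bigr)^+ .$$
Finally, let $V$ be the current known volume of all jobs, including dummy jobs.

**Proposition 3.** *Suppose Phase 3 follows Phase 2 and is stuck at cap $K$. Let $v$ be the size of the next job and $w_0=\max(v,c/3)$.*

*(a) If $z=0$, then for every $w\in[w_0,1]$,*
$$cV\ge m(K-w)+\sum_iC_i+\sum_{j\in P}\chi_j(w).$$

*(b) If $z=0$ or $K\le4.125\,w_0$, then*
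$$cV\ge m(K-w_0)+\sum_iC_i+\sum_{j\in P}\chi^*_j(w_0)+0.07\,w_0z-O(1).$$

*(c) If $K>4.125\,w_0$, then*
$$aV\ge m(K-w_0)+\sum_iB_i-\sum_{j\in P}\lambda_j .$$

*Proof of Theorem 2.* We show that whenever Phase 3 is stuck,
$$mK\le cV+O(\varepsilon^{-2}). \tag{2}$$
The state stays stuck while the cap is being raised, and $V\le m\cdot\mathrm{OPT}+O(\varepsilon^{-2})$. So (2) bounds the final cap by $\max(c,\;c\cdot\mathrm{OPT}+O(\varepsilon))$. Together with Proposition 1(b), this gives the ratio.

The running time is polynomial. Between two tests, Phase 1 raises $\Lambda$ only $O(1/\varepsilon)$ times, because $r+t_j\le(c+1)\Lambda$. Every other step treats a machine, or places or tests a job, or raises $K$ so that such a step applies.

**Phase 2 was skipped.** Let $r$ be the minimum base and $U$ the largest size in $P$. Since steps 2 and 3 of Phase 1 did not apply, $r\le1$ and $U\le(r+\frac13)/\gamma$. Using $\gamma^2=\frac43$, we get
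$$c-U-r\ge(1-r)(1+1/\gamma)\ge1.715\,(1-r).$$
Every job assigned in Phase 3 has booked time at most $1.715\,b_j$. On each machine, the load plus the testing time of a possible waiting job exceeds $K-U$. Hence the known volume on each machine, including the waiting job, is at least
$$r+\frac{K-U-r}{1.715}\ge1+\frac{K-c}{1.715}\ge\frac Kc .$$
This proves (2).

**An easy job is leftover.** Then all machines are easy and $z=0$. All credits $\chi_j(1)=\psi_j$ are non-negative. Propositions 2(a) and 3(a), with $w=1$, give (2).

**No easy job is leftover.** Let $\ell$ be the number of leftover critical jobs. Let $g^*$ be their largest value of $g$, with $g^*=0$ if $\ell=0$. Number the critical machines of base $0$ as $1,\dots,q$ in the order of treatment. Suppose machine $i$ took $k_i$ jobs with parameter $g_i$. Then $g_1\ge\dots\ge g_q\ge g^*$.

When machine $i$ was treated, more than $2(q-i)$ critical jobs remained. Therefore
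$$\sum_{i'\ge i}(k_{i'}-2)\ge-\ell-1 .$$
The numbers $\mu_i=(w-g_i)^+$ are non-negative and non-decreasing. Summation by parts gives $\sum_i\mu_i(k_i-2)\ge-(\ell+1)(w-g^*)^+$. With Proposition 2, the sum over all machines satisfies
$$\sum_iF_i(w)\ge mw-\ell\,(w-g^*)^+-O(\varepsilon^{-2}). \tag{3}$$

We record three further facts.

(i) A leftover critical job has $\chi_j(w)\ge w-g_j\ge w-g^*$. For $w\le u_j$ this follows from $1.09t_j-u_j\ge-g_j$. For $w>u_j$ it follows from (1).

(ii) An ordinary job has $\chi_j(w)\ge0$ and $\lambda_j=0$. Indeed, it is small, or has $\sigma\ge0.47$, or has $t>0.229$ and $u<0.85$.

(iii) If there is an ordinary machine, then at least $\ell$ of the machines $1,\dots,q$ have $k_i=1$. Indeed, at most $2y$ critical jobs remained at the last ordinary machine, and all $y$ later machines of base $0$ are critical.

*Case 1: there is no ordinary machine, and $w_0<g^*$.* Then $z=0$, and we take $w=g^*$. Every parked critical job has $u>g\ge g^*$, so $\chi^*=\chi$ for it. Non-exceptional easy machines have $S_i\ge1$. Hence (3) also holds with $\chi$ in place of $\chi^*$. By (i) and (ii), all leftover credits are non-negative. Proposition 3(a) gives (2).

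*Case 2: Case 1 does not apply, and $z=0$ or $K\le4.125\,w_0$.* Take $w=w_0$. If $w\ge g^*$, the leftover credits pay for the term $\ell(w-g^*)$ in (3).

If $w<g^*$, that term is zero, and each leftover critical job has credit at least $-(g^*-w)$. A non-exceptional machine with $k_i=1$ has $F_i=g_i\ge w+(g^*-w)$, of which (3) used only $w$. By (iii), this surplus pays for the negative credits, up to $O(\varepsilon^{-2})$.

In both situations, Proposition 3(b) gives (2).

*Case 3: $z>0$ and $K>4.125\,w_0$.* Here $K-w_0>0.7575K>(a/c)K$. By Proposition 3(c), it suffices to show $\sum_iB_i\ge\sum_j\lambda_j-O(\varepsilon^{-2})$.

Every job assigned before Phase 3 has booked time at most $a\,b_j$, so all $B_i\ge0$. By (ii), only easy and critical jobs can have $\lambda_j>0$.

Suppose such a job is parked on a non-exceptional machine $i$ of load $h$. It is the only parked job there, and $S_i\ge1$. Thus $C_i\ge1-1.09t$ and $h\le c-u$. From $B_i=\frac acC_i-(1-\frac ac)h$ we obtain
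$$B_i-\lambda_j\ge0.952-0.194\,t-0.758\,u>0 .$$

Reserved machines are ordinary, so (iii) lets us match the leftover critical jobs to distinct machines with $k_i=1$. If such a machine is not exceptional, it has no parked job, and $B_i\ge g_i-(c-a)\ge g_j-0.523$. For $\lambda_j>0$ this gives
$$B_i-\lambda_j\ge\delta u_j+0.195-0.368\,t_j>0 .$$
This proves (2) in all cases. ∎

## 4 Conclusion

Under sequential assignment, the optimal deterministic ratio for non-preemptive scheduling with testing tends to $1+2/\sqrt3$, for both uniform and arbitrary testing times. The limit is determined by jobs whose tests take one third of the optimal makespan.

Our bounds do not determine the ratio for any fixed $m\ge2$. It also remains open whether the same limit can be reached in real time, because our algorithm uses test results from one machine to choose the first job of another.

## References

1. Albers, S., Eckl, A.: Explorable uncertainty in scheduling with non-uniform testing times. WAOA 2020. arXiv:2009.13316
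2. Albers, S., Eckl, A.: Scheduling with testing on multiple identical parallel machines. WADS 2021. arXiv:2105.02052
3. Buld, F., Schulz, A.S.: Scheduling with testing: competitive algorithms for minimizing the total weighted completion time in the adversarial model. arXiv:2606.25166
4. Dogeas, K., Erlebach, T., Liang, Y.-C.: Scheduling with obligatory tests. ESA 2024. arXiv:2406.16734
5. Dürr, C., Erlebach, T., Megow, N., Meißner, J.: An adversarial model for scheduling with testing. Algorithmica 82, 3630–3675 (2020)
6. Gong, M., Chen, Z.-Z., Lin, G., Wang, L.: Randomized algorithms for fully online multiprocessor scheduling with testing. arXiv:2305.01605
7. Gong, M., et al.: Multiprocessor scheduling with testing: improved online algorithms and numerical experiments. Ratios quoted from [6]
8. Gong, M., Lin, G.: Improved approximation algorithms for multiprocessor scheduling with testing. FAW 2021
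9. Graham, R.L.: Bounds for certain multiprocessing anomalies. Bell Syst. Tech. J. 45, 1563–1581 (1966)
10. Graham, R.L.: Bounds on multiprocessing timing anomalies. SIAM J. Appl. Math. 17, 416–429 (1969)
11. Hochbaum, D.S., Shmoys, D.B.: Using dual approximation algorithms for scheduling problems: theoretical and practical results. J. ACM 34, 144–162 (1987)
12. Krekelberg, B., Liu, A.H.-H., Liu, F.-H., Wong, P.W.H., Zhang, X.-O.: The power of amortization on minimizing total completion time with explorable uncertainty. arXiv:2503.13357
13. Lee, C.C., Lee, D.T.: A simple on-line bin-packing algorithm. J. ACM 32, 562–572 (1985)
14. Liang, K.-C., Liang, Y.-C.: Hardness of obligatory-test scheduling on multiple machines. arXiv:2606.02029
15. Rozhoň, V.: Test or run? Scheduling jobs of unknown length. arXiv:2608.30911

## A Proofs

### A.1 Proof of Proposition 1

The set $J$ only shrinks. Until step 3 is first used, jobs are therefore assigned in non-increasing order of testing time. Once step 3 has been used, all loads are positive and all jobs in $J$ have $t\le\Lambda/3$.

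**(a)** Each job starts at a load $h\le\gamma\Lambda$ with $h+t\le\gamma u$. A useful test ends by $\gamma\Lambda+\rho$, and a wasted test ends by $cu=c\rho$. Both are at most $c$ times the updated estimate.

After a wasted test of size $u$, no job of that size belongs to $J$. The wasted jobs thus have distinct sizes, which are powers of $1+\varepsilon$ and at most the final $\Lambda$. Their testing times sum to at most $(1+1/\varepsilon)\Lambda$.

**(b)** The initial estimate and every $\rho_j$ are lower bounds on $\mathrm{OPT}$. It remains to consider step 2. If $r>\Lambda$, part (a) gives $m\Lambda\le m\cdot\mathrm{OPT}+(1+1/\varepsilon)\Lambda$, which suffices.

Suppose $t=t_j>\Lambda/3$. Then all assigned jobs have testing time at least $t$, and all loads exceed $\gamma\Lambda-t>0$. So at least $m+1$ jobs have testing time at least $t$, and the initial estimate was at least $2t$.

If a machine holds a single job, this job has $\rho>\Lambda-t$. For a useful test, this follows from the load. For a wasted test, $\rho=u>2t>\Lambda-t$.

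Among $j$ and the assigned jobs, give weight $1$ to those with $\rho>\Lambda-t$ and weight $\frac12$ to the others. The total weight exceeds $m$. In a schedule of makespan at most $\Lambda$, each machine carries weight at most $1$. Hence $\mathrm{OPT}>\Lambda$ before the increase.

**(c)** Suppose some machine after machine $i$ receives a job. Let $k$ be the first job of that later machine, and $\Lambda'$ the estimate at that time. Step 3 has not yet been used. So the load of machine $i$ exceeds $\gamma\Lambda'-t_k>0$ and is at least $t_k$. In particular, it exceeds $\Lambda'/2$. A job $j$ that stays unassigned either belongs to $J$ at that time, so $t_j\le t_k$, or has $u_j\le\Lambda'$. ∎

### A.2 Proof of Proposition 2

In each alternating class, we bundle every Test machine with the following Park machine. In each big ordinary class with $\sigma<0.47$, we bundle every two poor machines with the Park machine they trigger.

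The exceptional machines are the exception in Proposition 1(c), the last machine of each class, and all members of bundles that are incomplete or contain one of these machines. There are $O(\varepsilon^{-2})$ of them. Every machine has $C_i\ge0$ and at most two big parked jobs, each of credit at least $c/3-1$. Small jobs have non-negative credit, so $F_i\ge-1$.

Now fix a non-exceptional machine with base $r$ and final load $h$. Its class did not run out while it was treated. We drop the index $i$ and write $S^*=C+\sum c\,t_j$, summing over its parked jobs. Wasted tests below are those of Phase 2.

Under Test, let $H$ be $h$ plus the testing time of the parked job, if there is one. For a non-critical class, $H>c-u$, where $u$ is the largest size in the class. Each unit of $H$ contributes to $S$ at one of three rates:

- $\gamma$, for the base and for useful tests;
- $1.09$, for the parked job;
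- $(\gamma-\sigma)/(1+\sigma)$, for wasted tests.

**The class $\sigma\le0.15$.** Here $S\ge\gamma(\gamma-0.15)/1.15>1$.

**Other big non-critical classes under Test.** Without a wasted test, $S\ge1.09\gamma>1$. With exactly one wasted test, $C=\gamma h-ct$. Note that $\gamma c/2>1.244$.

If there is one wasted test and a parked job, then $h\ge\max(u+t,\,c-u-t)\ge c/2$. Hence
$$S\ge\max(\gamma u+0.09t,\;1.244-1.065t),\qquad S^*=\gamma h>1. \tag{4}$$

If there is one wasted test and no parked job, then $h>c-u\ge u+t$. So the machine has a positive base or a useful test, and either has length at least $t$. Thus $h\ge\max(u+2t,\,c-u)\ge c/2+t$, and
$$S=C\ge\max(\gamma u+\delta t,\;1.244-t). \tag{5}$$

With two wasted tests, nothing is parked, and $C\ge2(\gamma u-t)$ again implies (5). Three wasted tests do not fit.

For an easy class, (4) and (5) give $S\ge1$. Use the second term if $t\le0.229$, and the first term otherwise, when $u\ge0.85$.

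**Big ordinary classes with $\sigma<0.47$.** A Test machine with a parked job has $S\ge u$ and $S^*\ge1$, so $F(w)\ge w$. The same conclusion holds for a Test machine that has no parked job and is not poor.

Consider a bundle. Since $t>0.229$, inequality (5) shows that $u<0.84$, and hence $t<0.395$. It also shows that each poor machine has $F\ge1.244-t$. It remains to prove that the Park machine has
$$F(w)\ge3w-2.488+2t.$$
The right side is at most $0.512+2t$.

- *Two parked jobs.* For $w>u$, we have $F\ge2ct\ge0.512+2t$. For $w\le u$, we have $F\ge2.18t-2u+2w$. This suffices because $2u+w\le2.52\le2.488+0.18t$.
- *One parked job.* Here $\gamma r>\gamma(c-2u)>0.548$. For $w>u$, we have $F\ge0.548+ct$. For $w\le u$, we have $F\ge0.548+1.09t-u+w$. This suffices because $u+2w+0.91t<3$.
- *No parked job.* Here $F\ge\gamma(c-u)>1.5>0.512+2t$.

**Big classes with $\sigma\ge0.47$.** For $w\le u$, each parked job has credit at least $w-0.535u>0$. For $w>u$, it has credit at least $0.47cu$, and $(0.535+0.47c)u>1$. So $F(w)\ge w$ whenever $C\ge0.535u$ and some job of $P$ is parked on the machine.

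If $r>0$, then $C\ge0.47\gamma u>0.535u$. If in addition nothing is parked, then $C>\gamma(c-1)>1$. If $r=0$ and the machine is not reserved, one job stays parked and the other is assigned with value at least $0.535u$. A reserved machine has $F=2\cdot0.465w+0.07w=w$ for $w\le u$, and $F\ge2ct>1$ for $w>u$.

**Small ordinary classes.** Here $F(c/3)=S$, and $F(w)=S^*\ge S$ for $w>c/3$. We need $S\ge c/3$ and $S^*\ge1$ on average. Under Test,
$$S\ge\begin{cases}1.5547\,(\gamma-\sigma)/(1+\sigma)&\text{if }u\le0.6,\\ 1.2\,(\gamma-\sigma)&\text{if }u>0.6\text{ and at least two tests are wasted,}\\ 1.658-1.595\,\sigma&\text{otherwise.}\end{cases}$$
The last line follows from $S\ge\gamma H-(c+0.065)t$, $H>2c/3$ and $t\le\sigma c/3$.

For $\sigma<0.31$, all three bounds exceed $1$. For $0.31\le\sigma<0.47$, all three give
$$S\ge1.56-1.82\sigma. \tag{6}$$
For the first bound, this follows from $1.82\sigma^2-1.2947\sigma+0.2352>0$, whose discriminant is negative.

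Under Park, let $\kappa=\psi/u$, which is constant within the class and less than $0.513$. We claim that $S\ge1.55\kappa$.

- If $u\le0.6$ or three jobs are parked, the base plus the parked size exceeds $1.55$.
- If $u>0.6$ and two jobs are parked, then $r>0$. Hence $\gamma r\ge\kappa u$ and $S\ge3\kappa u$.
- If $u>0.6$ and at most one job is parked, then $r>c/3$ and $S>0.82$.

For $\sigma\ge0.47$, this gives $S\ge1.55\cdot0.465>c/3$. Also $S^*\ge2c/3>1$, because $c\sigma>1$.

For $0.31\le\sigma<0.47$, it gives $S\ge1.68\sigma$. In the three cases above, $S^*$ is at least $3.33\sigma$, $3.27\sigma$ and $0.82+1.29\sigma$, respectively. Each of these is at least $0.44+1.82\sigma$. Adding (6), a bundle has total $S$ at least $1.56-0.14\sigma>2c/3$ and total $S^*$ at least $2$. This completes (b).

**Critical classes.** Let $\mu=(w-g)^+$. By (1), $\mu\le1-g<t$. On any critical machine of base $0$, the first job is tested and $(k-1)t\le1.12$. Since $t>\delta$, this gives $1\le k\le8$.

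After a wasted test, $h\ge u+t>c-u>1.12$, so the machine takes no further job. Then $C\ge\gamma r+(k-1)\gamma t+g$. If $r>0$, this is at least $\gamma t+g>1$. If $r=0$, it is at least $g+(k-1)\mu\ge w+(k-2)\mu$.

Now suppose no test is wasted. Then $H>1.12$, so $S>1$. This completes (a). For (c), let $r=0$. After one useful test the load is at most $1$, so $k\ge2$.

*A job is parked.* Then $H\ge\max(1.12,kt)$ and $S\ge\gamma H-0.065t$. We first show
$$S\ge u+(k-2)(t-\delta u)=u+(k-2)(u-g). \tag{7}$$
The right side increases with $u$ because $k\le8$, so we may set $u=1$. The expression
$$\gamma\max(1.12,kt)-0.065t-1-(k-2)(t-\delta)$$
is smallest at $t=1.12/k$. There it is at least $2.167/k+\delta k-1.137$. This is positive by the AM–GM inequality, as $2\sqrt{2.167\,\delta}>1.157$.

For $w\le u$, we have $F=S-u+w$, and (7) proves (c). For $w>u$, we have $F\ge S+1.06t$. From $t+2u>c$ we get $1-u<(t-\delta)/2$, and so
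$$(k-1)(1-u)\le0.56\,(1-\delta/t)\le1.06\,t .$$
The last step holds because $1.06t^2-0.56t+0.56\delta$ has negative discriminant. With (7), this gives $F\ge1+(k-2)(1-g)$, which proves (c).

*No job is parked.* Then $kt\le1.12$ and $F>\gamma(c-u)$. It suffices to show
$$\gamma(c-u)-1-(k-2)(1+t-\gamma u)\ge0 .$$
This is clear for $k=2$. For $k\ge3$, the left side is non-decreasing in $u$. Substituting $u=(c-t)/2$ and using $t\le1.12/k$ bounds it below by
$$(k-1)\Bigl(\frac{\gamma c}2-1\Bigr)-\Bigl(k-2+\frac{(k-3)\gamma}2\Bigr)t\;\ge\;0.244k+\frac{4.179}k-2.011 .$$
This is positive, as $2\sqrt{0.244\cdot4.179}>2.019$. ∎

### A.3 Proof of Proposition 3

Fix $w\in[w_0,1]$ and consider the stuck state. Define the *yield* $y_j$ of a job of Phase 3 as follows:

- its value, if it is assigned;
- $\gamma t_j-(u_j-w)^+$, if it is waiting;
- $c\,t_j$, if it is still in the list.

Let $h_i$ be the load of machine $i$, and $V_i$ its known volume including waiting jobs. If no job waits on $i$, then $h_i>K-v\ge K-w$. If exactly one job $j$ waits, then $h_i+t_j+u_j>K$. In both cases,
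$$cV_i\ge K-w+C_i+\sum_{j\text{ placed on }i}y_j . \tag{8}$$

Next we define lower bounds $f_j$ on the yields:
$$f_j=\begin{cases}\chi_j(w)&\text{if $j$ is not borderline,}\\ (\gamma-\sigma_j)\min(u_j,w)&\text{if $j$ is borderline and marked,}\\ (c\sigma_j-1)\min(u_j,w)&\text{if $j$ is borderline and unmarked.}\end{cases}$$
Always $f_j\le c\,t_j\le c\,b_j$. For a placed job that is not borderline, the table in Section 1.3 gives
$$y_j-f_j\ge\begin{cases}(\gamma-1.09)\,b_j&\text{if $j$ is waiting or its test was useful,}\\ 0.07\,u_j&\text{if its test was wasted or it ran untested.}\end{cases} \tag{9}$$

For an assigned borderline job, $y_j\ge f_j$ follows from the same table and $\gamma t\ge\gamma u-t$. This also covers a waiting borderline job with $u\le w$. For a waiting borderline job with $u>w$,
$$y_j-f_j=(\sigma-\delta)w-(1-\gamma\sigma)u\ge0.46\cdot0.718-0.29>0 .$$
So $y_j\ge f_j$ for all jobs. The average of $f_j$ over a block is
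$$\frac{2\gamma-1+\delta\sigma}{3}\min(u,w)\ge0.465\min(u,w).$$
Each block therefore covers the credits of its non-dummy jobs.

**Parts (a) and (b) for $z=0$.** No machine has two waiting jobs. Summing (8) and adding the jobs in the list proves (a). All jobs with $u_j<v$ are still in the list and yield $c\,t_j$, and each block lies entirely inside or outside this set. This proves (b).

**Part (b) for $z>0$.** Let $w=w_0$. In a stuck state, no reserved machine is unused. The list initially contains at least $z$ big borderline pairs, so every reserved machine was opened by a big job. Every placed big job has $u\ge w$. We show that, up to a total error of $O(1)$, each reserved machine provides $0.07w$ beyond the credits.

First consider a reserved machine opened by a non-borderline job, other than the last machine opened in this way. When the next such machine was opened, it did not qualify in step 3, and step 1 did not apply. So its load plus the testing time of a possible waiting job exceeded $c-1=\gamma$. All its jobs at that time were big and not borderline.

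If one of these jobs ran untested, or has had a wasted test by the stuck state, then (9) gives a gain of $0.07w$. Otherwise their known volume exceeds $\gamma$, and (9) gives a gain of $(\gamma-1.09)\gamma>0.07$.

Next consider the machines opened by pairs. All but at most two of them form triples that belong to one block. For a machine opened by a pair $j,j'$, define
$$e_i=cV_i-(K-w)-\sum f_k,$$
where the sum runs over the jobs $k$ placed on it later. Since $f_k\le c\,b_k$,
$$e_i\ge c\,(b_j+b_{j'})-K+w. \tag{10}$$
If at most one job waits on the machine, (8) also gives $e_i\ge y_j+y_{j'}$. We claim that each triple satisfies $\sum e_i\ge3w$. As $3w=6\cdot0.465w+3\cdot0.07w$, this pays for its six credits and for the required gain.

If $K<2u+t$, then $K<2ct$ because $\sigma>0.615$. By (10), all three machines have $e_i\ge w$.

If $K\ge2u+t$, no machine of the triple has two waiting jobs. There are three possibilities for a pair.

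- *It is marked and both tests were wasted.* By (10) and $K\le4.125u$, we have $e_i\ge w+0.184u$.
- *It is marked, and not both tests were wasted.* One job yields at least $\gamma u-t$ and the other at least $\gamma t-u+w$. So $e_i\ge w+\delta(u+t)\ge w+0.184u$.
- *It is unmarked.* Then $e_i\ge2(ct-u)\ge0.65u\ge w-0.35u$.

Two of the three pairs are marked, which proves the claim.

Each of the at most two remaining machines either satisfies (8), or has two waiting jobs and hence $e_i\ge w$. They cause an error of $O(1)$. This proves (b).

**Part (c).** Let $w=w_0$. Now $K>2.96>2u+t$ for every borderline job, so no machine has two waiting jobs. We derive (8) again with $a$ in place of $c$ and $B_i$ in place of $C_i$. The yields become $a\,b_j$ minus the booked time for an assigned job, $(a-1)t_j-(u_j-w)^+$ for a waiting job, and $a\,t_j$ for a job in the list.

A non-borderline job yields at least $-\lambda_j$ if it is waiting, and at least $0$ otherwise. An unmarked borderline job yields at least $(a\sigma-1)u$. A marked borderline job yields at least $(a-1-\sigma)u$; if it is waiting, this follows from $(u-w)^+\le0.282u$. The total yield of a block is therefore at least
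$$2u\,\bigl(2(a-1-\sigma)+a\sigma-1\bigr)=2u\,(0.264-0.368\sigma)>0 .$$
Summing over all machines and the list proves (c). ∎
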